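# ON A CONVERSE TO THE PRODUCT FORMULA FOR MAXIMUM-ENTROPY EXTENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum-entropy extension of a consistent system of discrete probability measures is known to factorize over the prime pieces of the indexing family. We prove a converse. If the states may be refined, then the maximum-entropy extensions over the prime sets can have any prescribed images on the original states, subject only to the given marginals and to inclusions of supports. We also determine what is lost when a prime set is omitted. Let a prime graph have $n$ vertices and clique number $\omega$, and let it be $\omega$-connected. Then two consistent systems with $q$ states per variable, isomorphic on every proper subset of vertices, can have maximal entropies $(n-\omega-o(1))\log q$ apart, and this is sharp. The construction also proves both conjectures of Matúš (1994).

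## 1. INTRODUCTION

Throughout, $N$ is a set of $n\ge1$ elements and $\mathcal A$ is a family of subsets covering $N$. Subsets of members of $\mathcal A$ are called *faces*. The state spaces $X_i$, $i\in N$, are finite and nonempty, and they are not fixed in advance. We write $X_I=\prod_{i\in I}X_i$, denote marginals by $P^I$, and write $P'\ll P$ if $P'$ vanishes wherever $P$ does.

A *projective system* $\mathbf Q$ assigns to each face $I$ a probability measure $Q_I$ on $X_I$, with $Q_I^K=Q_K$ for $K\subset I$. Keeping only the faces inside $J\subset N$ gives the subsystem $\mathbf Q^J$. An *extension* of $\mathbf Q^J$ is a probability measure on $X_J$ with these marginals. If one exists, $\mathbf Q^J$ is *consistent*. Its extension of largest Shannon entropy is then denoted by $\pi_J(\mathbf Q)$, and this entropy by $H_J(\mathbf Q)$.

We use the following standard criterion (Csiszár (1975)). In a set of probability measures on a finite space given by linear equations, a member $P$ maximizes the entropy if and only if every member $P'$ satisfies

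$$P'\ll P\quad\text{and}\quad \sum P'\log P=\sum P\log P .\tag{1}$$

In particular, $\pi_M(\mathbf Q)^J\ll\pi_J(\mathbf Q)$ for $J\subset M$.

Matúš (1994) calls a family $\mathcal B$ *$\mathcal A$-admissible* if a projective system is consistent whenever its subsystems on the members of $\mathcal B$ are. He calls a real set function $\kappa$ *$\mathcal A$-admissible* if $\pi_N(\mathbf Q)=\prod_J\pi_J(\mathbf Q)^{\kappa(J)}$ for all consistent $\mathbf Q$. Such a product is read as zero where a factor with positive exponent vanishes.

For the cliques of a graph, his main theorem gives an admissible function supported on the prime sets, those without a separating clique. He conjectured that over a prime graph nothing more can be done:

1. Unless the graph is complete, some inconsistent system is consistent on all proper subsets.
2. Every admissible function has $\kappa(N)=1$.

The second conjecture concerns products of powers only. We ask what relations of any kind tie the problem on a prime set to its subproblems. Two notions make the question precise.

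**Definition 1.** *The image of a measure on $X_J\times Y_J$ is its marginal on $X_J$. A projective system $\tilde{\mathbf Q}$ with state spaces $X_i\times Y_i$ refines $\mathbf Q$ if each $\tilde Q_I$ has image $Q_I$.*

**Definition 2.** *Two systems with the same state spaces are isomorphic on $J$ if some permutations of the sets $X_i$, $i\in J$, carry one subsystem on $J$ to the other.*

Section 2 introduces prime sets for an arbitrary family $\mathcal A$. Section 3 constructs refinements that affect only the problems containing one chosen prime set, and uses them to describe all possible patterns of consistency. Section 4 contains the main result, the product formula together with its converse. In Section 5 we estimate how far the maximal entropy is from being determined by the isomorphism types of subsystems. The estimate is sharp under a connectivity assumption. Earlier work is discussed in Section 6.

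## 2. COMBINATORIAL PRELIMINARIES

The three facts below are proved in the Appendix.

Let $G$ be the graph on $N$ whose edges are the two-element faces, and $G_M$ its subgraph induced on $M$. A *split* of $M\subset N$ is a pair $(J_1,J_2)$ of proper subsets of $M$ such that $J_1\cap J_2$ is a face and every face inside $M$ lies in $J_1$ or in $J_2$.

A set $M$ is *prime* if it has no split. Equivalently, $G_{M-K}$ is connected or empty for every face $K$. For the cliques of a graph this is the usual notion. All faces are prime. A prime set that is not a face will be called *essential*.

**Fact A.** If $(J_1,J_2)$ splits $M$, then every prime subset of $M$ lies in $J_1$ or in $J_2$.

For a face $J\subset M$, call a component of $G_{M-J}$ *full* if every vertex of $J$ has a neighbour in it, and let $c_M(J)$ be the number of full components. Put

$$\kappa_M(J)=\begin{cases}1-c_M(J)&\text{if $J\subset M$ is a face,}\\ 1&\text{if $J$ is essential and a maximal prime subset of $M$,}\\ 0&\text{otherwise.}\end{cases}$$

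Let $\delta_K$ be the set function equal to one at $K$ and zero elsewhere.

**Fact B.** If $M$ is prime, then $\kappa_M=\delta_M$. If $(J_1,J_2)$ splits $M$, then $\kappa_M=\kappa_{J_1}+\kappa_{J_2}-\delta_{J_1\cap J_2}$. On every maximal prime subset of $M$ the function $\kappa_M$ equals one.

For an essential set $L$, let $\mathcal F$ consist of the faces that are maximal among those inside $L$. Put $m=|\mathcal F|$ and $\mathcal F_i=\{F\in\mathcal F;\ i\in F\}$. For a mapping $\chi$ defined on $\mathcal F$, let $\sigma(\chi)$ be the set of those $i\in L$ for which $\chi$ is not constant on $\mathcal F_i$.

**Fact C.** We have $m\ge3$ and $|\mathcal F_i|\ge2$ for $i\in L$. If $\chi$ is not constant and $\sigma(\chi)$ is a face, then $\sigma(\chi)$ is a member $F$ of $\mathcal F$ and $\chi$ is constant on $\mathcal F-\{F\}$.

## 3. REFINEMENTS AND $\mathcal A$-ADMISSIBLE FAMILIES

We start with the classical gluing step.

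**Lemma 1.** *Let $(J_1,J_2)$ split $M$, let $K=J_1\cap J_2$, and let $\mathbf Q$ be projective with $\mathbf Q^{J_1}$ and $\mathbf Q^{J_2}$ consistent. Then $\mathbf Q^M$ is consistent and, with $0/0=0$,*

$$\pi_M(\mathbf Q)=\pi_{J_1}(\mathbf Q)\,\pi_{J_2}(\mathbf Q)/Q_K,\qquad H_M=H_{J_1}+H_{J_2}-H_K .$$

**Proof.** The conditional product on the right extends both factors, hence extends $\mathbf Q^M$, and it has the stated entropy. By submodularity of the entropy, no extension of $\mathbf Q^M$ has more. ∎

Fix an essential set $L$ and a finite abelian group $\Gamma$. Put

$$Y_i=\Big\{(y_{iF})\in\Gamma^{\mathcal F_i};\ \sum_F y_{iF}=0\Big\},\qquad s_F(y)=\sum_{i\in F}y_{iF}\quad(F\in\mathcal F).$$

The group $Y_i$ is trivial for $i\notin L$. The homomorphism $y\mapsto s(y)=(s_F(y))_{F\in\mathcal F}$ takes $Y_N$ into

$$S=\Big\{s\in\Gamma^{\mathcal F};\ \sum_Fs_F=0\Big\}.$$

**Lemma 2.** *This homomorphism is onto $S$. Let $y$ be uniform on the fibre over $s\in S$, and let $I$ be a face. If $I\cap L\notin\mathcal F$, then $y_I$ is uniform on $Y_I$. If $I\cap L=F\in\mathcal F$, then $y_I$ is uniform subject to $s_F(y)=s_F$.*

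**Proof.** Let $Y^0$ be the kernel. The characters of $Y_N$ trivial on $Y^0$ are the products $\prod_F\chi_F(s_F(y))$, where $\chi=(\chi_F)$ is a tuple of characters of $\Gamma$. Such a product is nontrivial on $Y_i$ exactly when $i\in\sigma(\chi)$.

By Fact C the product is trivial only for constant $\chi$. Thus the range and $S$ have the same annihilator, and they coincide.

The annihilator of the projection of $Y^0$ to $Y_I$ consists of the products with $\sigma(\chi)\subset I$. By Fact C it is trivial if $I\cap L\notin\mathcal F$. If $I\cap L=F\in\mathcal F$, then Fact C and $\sum_{F'}s_{F'}(y)=0$ show that it consists of the characters of $s_F(y)$. The projection is therefore $Y_I$ in the first case and the kernel of $s_F$ in the second. A translation gives the claim for every fibre. ∎

Now let $\mathbf Q$ be projective. For each $F\in\mathcal F$ choose a Markov kernel $\varphi_F(\cdot\,|\,x_F)$ from $X_F$ to $\Gamma$. For a face $I$, define $\tilde Q_I$ on $X_I\times Y_I$ by first drawing $x_I$ from $Q_I$ and then proceeding as follows.

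- If $I\cap L\notin\mathcal F$, draw $y_I$ uniformly.
- If $I\cap L=F\in\mathcal F$, draw $s_F$ from $\varphi_F(\cdot\,|\,x_F)$, and then $y_I$ uniformly subject to $s_F(y)=s_F$.

By Lemma 2 the system $\tilde{\mathbf Q}$ is projective. We call it an *$L$-refinement* of $\mathbf Q$. The image of an extension of $\tilde{\mathbf Q}^J$ is always an extension of $\mathbf Q^J$.

A *plan* on $J$ is a joint law of $(x_J,s)\in X_J\times S$ with two properties. The law of $x_J$ extends $\mathbf Q^J$. Further, $s_F$ given $x_I$ has the law $\varphi_F(\cdot\,|\,x_F)$ for each face $I\subset J$ with $I\cap L=F\in\mathcal F$.

A point $x_L$ is *feasible* if some probability measure on $S$ has the marginals $\varphi_F(\cdot\,|\,x_F)$, $F\in\mathcal F$. An extension of $\mathbf Q^J$ *lifts* if it is the image of an extension of $\tilde{\mathbf Q}^J$.

**Lemma 3.** *(a) Let $J\not\supset L$. Every extension of $\mathbf Q^J$ lifts. If $\mathbf Q^J$ is consistent, then $\pi_J(\tilde{\mathbf Q})$ has image $\pi_J(\mathbf Q)$.*

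*(b) Let $J\supset L$. The extensions that lift are exactly the laws of $x_J$ under plans. They include every extension under which $x_L$ is almost surely feasible. If a plan exists, the image of $\pi_J(\tilde{\mathbf Q})$ is the law of $x_J$ under the plan of largest entropy.*

*(c) Translating one kernel by a constant $c\in\Gamma$ gives a refinement isomorphic to $\tilde{\mathbf Q}$ on every $J\not\supset L$.*

**Proof.** Given a plan on $J$, draw $y$ uniformly from the fibre over $s$. By Lemma 2 the law of $(x_J,y_J)$ extends $\tilde{\mathbf Q}^J$.

(a) Some member of $\mathcal F$ is not inside $J$. Hence the coordinates $s_F$, $F\subset J$, are independent and uniform under the uniform law on $S$. For an extension $P$ of $\mathbf Q^J$, a constant multiple of $P(x_J)\prod_{F\subset J}\varphi_F(s_F|x_F)$ is therefore a plan. It produces the extension

$$\tilde P(x_J,y_J)=\text{const}\cdot P(x_J)\prod_{F\in\mathcal F,\,F\subset J}\varphi_F(s_F(y)\,|\,x_F).$$

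The mean of $\log\varphi_F$ is finite and is determined by $\tilde Q_F$. So if $P$ satisfies (1), then $\tilde P$ does too.

(b) Under any extension of $\tilde{\mathbf Q}^J$, the law of $(x_J,s(y))$ is a plan. The entropy of the extension exceeds that of the plan by at most $\log|Y^0|$, with equality when $y$ is conditionally uniform on the fibres. This proves the first and last assertions. If $x_L$ is almost surely feasible, we obtain a plan by drawing $s$ from a measure that witnesses the feasibility of $x_L$.

(c) Let the kernel at $F_0$ be translated, and choose $F_1\in\mathcal F$ not inside $J$. If $F_1=F_0$, the two subsystems are equal. Otherwise Lemma 2 gives $y^*$ with $s_{F_0}(y^*)=c$, $s_{F_1}(y^*)=-c$ and all other $s_F(y^*)=0$. The translations $y_i\mapsto y_i+y_i^*$, $i\in J$, form an isomorphism. ∎

**Theorem 1.** *A family $\mathcal D$ of subsets of $N$ equals $\{J;\ \mathbf Q^J\text{ is consistent}\}$ for some projective $\mathbf Q$ on suitable state spaces if and only if $\mathcal D$ is closed under taking subsets and all minimal sets outside $\mathcal D$ are essential. Consequently, $\mathcal B$ is $\mathcal A$-admissible if and only if every essential set lies in a member of $\mathcal B$.*

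**Proof.** Consistency passes to subsets. A minimal set carrying an inconsistent subsystem is not a face, and it has no split by Lemma 1.

Conversely, start from one-point state spaces. For each minimal set $L$ outside $\mathcal D$ in turn, make an $L$-refinement with $\Gamma=\mathbb Z_2$ whose kernels are point masses at elements of sum $1$. No plan exists on $J\supset L$, while by Lemma 3(a) consistency on $J\not\supset L$ is unaffected. The final system has the pattern $\mathcal D$.

In the last assertion, sufficiency follows from the first paragraph. For necessity take $\mathcal D=\{J;\ J\not\supset L\}$ with $L$ essential. ∎

When $N$ is essential, the family of all proper subsets is allowed as $\mathcal D$. This proves the first conjecture.

## 4. THE PRODUCT FORMULA AND ITS CONVERSE

Two kinds of refinement are needed. The first removes points from the support of the extensions on $L$. The second moves the maximum-entropy extension without excluding any other extension.

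**Lemma 4.** *Let $\mathbf Q$ be projective, $L$ essential, and $B_i\subset X_i$ for $i\in L$. There is an $L$-refinement for which all points outside $B_L=\prod_{i\in L}B_i$ are feasible and every plan on $L$ gives probability zero to $B_L$.*

**Proof.** Take $\Gamma=\mathbb Z_2$ and elements $c_F\in\Gamma$ of sum $1$. Let $\varphi_F(\cdot\,|\,x_F)$ be the point mass at $c_F$ if $x_F\in B_F$, and uniform otherwise. In a plan, $x_L\in B_L$ forces $\sum_Fs_F=1$ almost surely, so this event is null. If $x_L\notin B_L$, then at least two of the kernels are uniform by Fact C. The corresponding coordinates can be drawn uniformly subject to the required sum. ∎

**Lemma 5.** *Let $\mathbf Q$ be projective, $L$ essential, and $P$ an extension of $\mathbf Q^L$ with the same support as $\pi=\pi_L(\mathbf Q)$. There is an $L$-refinement $\tilde{\mathbf Q}$ for which all points are feasible and $\pi_L(\tilde{\mathbf Q})$ has image $P$.*

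**Proof.** Let $w=P/\pi$ on the common support and $w=1$ elsewhere. We first write

$$w(x)=\prod_{\alpha=1}^k\Big(1+\prod_{F\in\mathcal F}\tau_{\alpha F}(x_F)\Big),\qquad |\tau_{\alpha F}|\le\frac1{3m}.\tag{2}$$

For each $a\in X_L$ choose $l$ so large that $\eta=w(a)^{1/l}-1$ satisfies $|\eta|\le(3m)^{-m}$. Use $l$ factors in which $\tau_{\alpha F}$ is $\pm|\eta|^{1/m}$ times the indicator of $x_F=a_F$, with signs making the product at $a$ equal to $\eta$. As $\mathcal F$ covers $L$, these factors contribute $w(a)$ at $a$ and $1$ elsewhere. This gives (2).

Take $\Gamma=\{\pm1\}^k$, written multiplicatively. Then $S$ consists of the arrays $(s_{\alpha F})$ with $\prod_Fs_{\alpha F}=1$ for all $\alpha$. Put

$$\nu(x,s)=|S|^{-1}\,\pi(x)\prod_{F\in\mathcal F}\prod_{\alpha=1}^k\big(1+\tau_{\alpha F}(x_F)\,s_{\alpha F}\big).$$

For fixed $\alpha$, a product of the $s_{\alpha F}$ over a nonempty proper subfamily of $\mathcal F$ has mean zero on $S$. By (2), the law of $x$ under $\nu$ is thus $w\pi=P$.

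Let $\varphi_F$ be the conditional law of $s_F$ given $x_F$ under $\nu$, taken uniform where it is undefined. Then $\nu$ is a plan on $L$. Apart from a constant, $\log\nu$ is the sum of $\log\pi$ and of finite functions of the pairs $(x_F,s_F)$. Hence $\nu$ satisfies (1) among the plans, and $\pi_L(\tilde{\mathbf Q})$ has image $P$ by Lemma 3(b).

It remains to check feasibility. Given $x$, the rows of $s$ are independent under $\nu$, and $s_{\alpha F}$ has the mean

$$\frac{\tau_{\alpha F}+\prod_{F'\ne F}\tau_{\alpha F'}}{1+\prod_{F'}\tau_{\alpha F'}} .$$

Its absolute value is at most $2/(3m-1)\le1/m$. Thus every $\varphi_F(\cdot\,|\,x_F)$ is a mixture of product laws on $\{\pm1\}^k$ whose means $\beta_{\alpha F}$ lie in $[-1/m,1/m]$.

Given any $x_L$, draw a component of the mixture for each $F$ independently. Then draw $s$ with the nonnegative density

$$\prod_{\alpha}\Big(1+\sum_F\beta_{\alpha F}\,s_{\alpha F}\Big)$$

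with respect to the uniform law on $S$. Since $m\ge3$, the entries of a row are centred and pairwise orthogonal under the uniform law. So $s_F$ has the chosen product law, and averaging over the components gives $\varphi_F(\cdot\,|\,x_F)$. ∎

**Theorem 2.** *(i) Every consistent system $\mathbf Q$ satisfies*

$$\pi_N(\mathbf Q)=\prod_{L\text{ prime}}\pi_L(\mathbf Q)^{\kappa_N(L)},\qquad H_N(\mathbf Q)=\sum_{L\text{ prime}}\kappa_N(L)\,H_L(\mathbf Q).$$

*(ii) Let a probability measure $P_L$ on $X_L$ be given for every prime set $L$. The following are equivalent.*

- *There are finite sets $Y_i$ and a consistent system $\tilde{\mathbf Q}$ on the spaces $X_i\times Y_i$ such that $\pi_L(\tilde{\mathbf Q})$ has image $P_L$ for every prime $L$.*
- *Whenever $L\subset L'$ are prime, $P_{L'}^L\ll P_L$, and $P_{L'}^L=P_L$ if $L$ is a face.*

**Proof.** (i) The entropy formula follows from Lemma 1 and Fact B by induction over splits. So does the product formula at points where $\pi_N(\mathbf Q)$ is positive, since all $\pi_J(\mathbf Q)$ are positive there.

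At a point where $\pi_N(\mathbf Q)$ vanishes, repeated use of Lemma 1 gives a prime $L$ for which $\pi_L(\mathbf Q)$ vanishes. The extension on a maximal prime set containing $L$ vanishes too, and its exponent is one.

(ii) The maximum-entropy extensions of a consistent system satisfy the second condition by (1), and the condition passes to images.

Conversely, assume the second condition. The measures $P_I$ on the faces form a projective system $\mathbf Q$, and each $P_L$ extends $\mathbf Q^L$. We refine $\mathbf Q$ repeatedly. Denote the current system by $\mathbf R$, and take images on the original spaces. The following property will be maintained.

$(*)$ *For every prime $L'$, each extension $P\ll P_{L'}$ of $\mathbf Q^{L'}$ is the image of an extension of $\mathbf R^{L'}$.*

It holds for $\mathbf R=\mathbf Q$. We treat the essential sets $L$ in order of nondecreasing cardinality, in two steps each.

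*Step 1.* For each $a\in X_L$ with $P_L(a)=0$, apply Lemma 4 to the box of current states lying over $a$. This preserves $(*)$. For $L'\not\supset L$ that follows from Lemma 3(a). For $L'\supset L$ it follows from Lemma 3(b), because $P\ll P_{L'}$ implies $P^L(a)=0$. After these refinements the image $P^\circ$ of $\pi_L(\mathbf R)$ satisfies $P^\circ\ll P_L$.

*Step 2.* For small $\varepsilon>0$, the measure $(P_L-\varepsilon P^\circ)/(1-\varepsilon)$ is an extension of $\mathbf Q^L$ dominated by $P_L$. By $(*)$ it is the image of an extension $P'$ of $\mathbf R^L$. Then

$$P^*=\varepsilon\,\pi_L(\mathbf R)+(1-\varepsilon)P'$$

extends $\mathbf R^L$ and has image $P_L$. By (1) it has the same support as $\pi_L(\mathbf R)$. Apply Lemma 5 to $\mathbf R$ and $P^*$. All points are feasible, so Lemma 3 preserves $(*)$. The new maximum-entropy extension on $L$ has image $P_L$.

No set treated later is contained in $L$, so by Lemma 3(a) this image does not change again. On faces the images are correct throughout. Finally, $(*)$ shows that the last system is consistent on all prime sets, hence on $N$ by Lemma 1. ∎

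For positive measures the support condition is void. Any positive extensions of the subsystems $\mathbf Q^L$, chosen independently of each other on all essential sets, are then simultaneously the images of maximum-entropy extensions of one refinement of $\mathbf Q$.

## 5. THE COST OF OMITTING A PRIME SET

For a nonempty family $\mathcal B$ of subsets of $N$ put

$$d_{\mathcal B}(q)=\sup|H_N(\mathbf Q)-H_N(\mathbf Q')| .$$

The supremum is over pairs of consistent systems with all $|X_i|=q$ that are isomorphic on every $J\in\mathcal B$. A rule that estimates $H_N$ from the isomorphism types of these subsystems, for instance from their maximal entropies, has worst-case error at least $d_{\mathcal B}(q)/2$.

A graph is *$r$-connected* if it has more than $r$ vertices and remains connected after fewer than $r$ are deleted. We use the following theorem of Lovász, Saks and Schrijver (1989).

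*If a graph on $W$ is $r$-connected, there are vectors $v_i\in\mathbb R^{|W|-r}$, $i\in W$, such that any $|W|-r$ of them are linearly independent and distinct nonadjacent vertices receive orthogonal vectors.*

For $r\ge1$, call $W\subset N$ an *$r$-block* if $G_W$ is $r$-connected and no face inside $W$ has more than $r$ elements.

**Lemma 6.** *Let $W$ be an $r$-block, $k\ge1$ and $0<\varepsilon<1$. For an integer $b\ge1$ let $X_i=\{-b,\dots,b-1\}^k$ if $i\in W$, and let $X_i$ be a single point otherwise. There exist probability measures $P,P'$ on $X_N$ with equal marginals on all faces, and a sum $u$ of integer-valued functions each depending on one face inside $W$, such that*

$$\max P'=O(b^{-|W|k}),\quad \max|u|=O(b^2),\quad P(u\le C)\ge1-\varepsilon,\quad |\{u\le C\}|=O(b^{rk}).$$

*Here $C$ and the implied constants do not depend on $b$.*

**Proof.** With the vectors $v_i$ as above, define on $(\mathbb R^k)^W$ the quadratic form

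$$\Omega(\xi)=\Big\|\sum_{i\in W}\xi_i\otimes v_i\Big\|^2=\sum_{i,j\in W}\langle v_i,v_j\rangle\langle\xi_i,\xi_j\rangle .$$

Only the terms for which $\{i,j\}$ is a face can be nonzero. The subspace $T=\{\Omega=0\}$ projects bijectively onto any $r$ of the coordinates $\xi_i$, because the remaining vectors $v_i$ form a basis.

Let $\lambda$ be the uniform law on the cube $([-1,1)^k)^W$. Let $\mu_0$ be a probability measure on $T$ with a continuous density there and with compact support in the interior of the cube. For small $\delta>0$, let $\mu_\delta$ be its convolution with the uniform law on $([-\delta,\delta]^k)^W$. Then $\mu_\delta$ has a bounded density with respect to $\lambda$.

For a face $I\subset W$ we have $|I|\le r$, so $\mu_0^I$ has a continuous compactly supported density. Therefore the density $g_I$ of $\mu_0^I-\mu_\delta^I$ with respect to $\lambda^I$ tends uniformly to zero as $\delta\to0$. Put

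$$g=\sum_{I\subset W,\ I\text{ a face}}\ \sum_{K\subset I}(-1)^{|I-K|}g_K .$$

The inner sum integrates to zero in each $\xi_i$ with $i\in I$. By Möbius inversion, the signed measure $g\lambda$ has the same marginals as $\mu_0-\mu_\delta$ on the faces inside $W$. Fix $\delta$ so that $|g|\le\varepsilon$. Then

$$\mu=(1-\varepsilon)\mu_0+\varepsilon\lambda,\qquad \mu'=(1-\varepsilon)\mu_\delta+\big(\varepsilon+(1-\varepsilon)g\big)\lambda$$

are probability measures with equal marginals on these faces, and $\mu'$ has a bounded density.

Let $P$ and $P'$ be the laws of the coordinatewise integer part $x=\lfloor b\xi\rfloor$ under $\mu$ and $\mu'$. Put

$$u(x)=\sum_{i,j\in W}\big\lfloor\langle v_i,v_j\rangle\langle x_i,x_j\rangle\big\rfloor ,$$

so that $\Omega-|W|^2\le u\le\Omega$. The first two estimates are immediate.

If $\xi\in T$, then $\Omega(x)=\Omega(x-b\xi)$ is at most a constant $C$. This gives the third estimate. Finally, fix $r$ of the $x_i$. The inequality $\Omega(x)\le C+|W|^2$ confines the others to a set of bounded diameter, which gives the fourth. ∎

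**Lemma 7.** *Let an essential set $L$ contain an $r$-block $W$. As $q\to\infty$, there are pairs of consistent systems with $q$ states per variable which are isomorphic on all $J\not\supset L$ and whose values of $H_N$ differ by at least $(|W|-r-o(1))\log q$. In both systems the variables outside $L$ are constant.*

**Proof.** Fix $k$ and $\varepsilon$, take $P,P',u$ from Lemma 6, and let $\mathbf Q$ be the common system of marginals. Write $u=\sum_{F\in\mathcal F}f_F(x_F)$ with integer-valued $f_F$. Choose an odd prime number $p$ with $2\max|u|<p=O(b^2)$, so that $u$ is determined by its residue modulo $p$.

Let $\Gamma=\mathbb Z_p^4$ and choose distinct $F_0,F_1,F_2\in\mathcal F$. For $\gamma\in\{0,1\}$, let $\tilde{\mathbf Q}_\gamma$ be the $L$-refinement whose kernels are the laws of

$$\begin{aligned}
s_{F_0}&=(-t_0-\gamma,\ -t_0-2\gamma,\ \beta_0,\ f_{F_0}+t_0\beta_0-U),\\
s_{F_1}&=(t_1,\ 0,\ \beta_1,\ f_{F_1}+t_1\beta_1),\\
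s_{F_2}&=(0,\ t_2,\ \beta_2,\ f_{F_2}+t_2\beta_2),\\
s_F&=(0,\ 0,\ 0,\ f_F)\qquad\text{for the other }F\in\mathcal F .
\end{aligned}$$

In the kernel at $F_j$, the pair $(t_j,\beta_j)$ is uniform on $\mathbb Z_p^2$. At $F_0$ the variable $U$ is drawn independently of this pair, from the conditional law of $u \bmod p$ given $x_{F_0}$ under $P$ (arbitrarily where that is undefined). By Lemma 3(c) the two refinements are isomorphic on all $J\not\supset L$.

The auxiliary variables of each kernel can be recovered from $(x_F,s_F)$. In their terms, $s\in S$ means

$$t_1=t_0+\gamma,\quad t_2=t_0+2\gamma,\quad \beta_0+\beta_1+\beta_2=0,\quad U-u(x)=\gamma(\beta_1+2\beta_2).\tag{3}$$

Let $\gamma=1$. Draw $x$ from $P'$, draw $U$ given $x_{F_0}$ as prescribed, and draw $t_0,\beta_2$ independently and uniformly. Solving (3) gives $\beta_1=U-u(x)-2\beta_2$ and $\beta_0=u(x)-U+\beta_2$. As $p$ is odd, each pair $(t_j,\beta_j)$ is uniform given $(x,U)$. We have obtained a plan, so $P'$ lifts and

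$$H_N(\tilde{\mathbf Q}_1)\ge|W|k\log b-O(1).$$

Let $\gamma=0$. Draw $x$ from $P$ and put $U=u(x)$. Independently draw $t_0=t_1=t_2$ uniformly, and $(\beta_0,\beta_1,\beta_2)$ uniformly with sum zero. This is a plan, so $\tilde{\mathbf Q}_0$ is consistent.

In every plan for $\gamma=0$, (3) forces $u(x)=U$ modulo $p$. Hence $u(x)$ has the same law as under $P$, and $u(x)\le C$ with probability at least $1-\varepsilon$. The entropy of $x$ is then at most $\log2+\log|\{u\le C\}|+\varepsilon\log|X_N|$. Since $|Y_i|\le p^{4m}=O(b^{8m})$, we get

$$H_N(\tilde{\mathbf Q}_0)\le\big(rk+\varepsilon|W|k+8mn\big)\log b+O(1).$$

Each refined state space has at most $C'b^{k+8m}$ elements, with $C'$ independent of $b$. Given a large $q$, take the largest $b$ for which this bound is at most $q$, and add states of probability zero. The difference of the two entropies, divided by $\log q$, has lower limit at least

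$$\frac{\big((1-\varepsilon)|W|-r\big)k-8mn}{k+8m}.$$

This tends to $|W|-r$ as $k\to\infty$ and $\varepsilon\to0$. ∎

**Theorem 3.** *(i) If every prime set lies in a member of $\mathcal B$, then $d_{\mathcal B}(q)=0$ for all $q$. Otherwise $d_{\mathcal B}(q)\ge(1-o(1))\log q$.*

*(ii) Let $N$ be prime, let $\omega$ be the largest size of a face, and let $G$ be $\omega$-connected. If every face lies in a member of $\mathcal B$ and $N\notin\mathcal B$, then*

$$\lim_{q\to\infty}\frac{d_{\mathcal B}(q)}{\log q}=n-\omega .$$

**Proof.** (i) The first assertion follows from Theorem 2(i). Suppose that a prime set $L$, necessarily nonempty, lies in no member of $\mathcal B$.

If $L$ is a face, let the variables outside $L$ be constant. Compare the uniform law on $\mathbb Z_q^L$ with the uniform law on the tuples of sum zero. Their proper marginals agree and their entropies differ by $\log q$.

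If $L$ is essential, then by Lemma 7 it suffices to find a block in $L$. If some clique of $G_L$ is not a face, a minimal such clique $W$ is a $(|W|-1)$-block. Otherwise $G_L$ is a noncomplete graph without a separating clique. Such a graph has an induced cycle of length at least four (Matúš (1994), Fact E), and the vertices of this cycle form a $2$-block.

(ii) Here $N$ is essential and is an $\omega$-block, so Lemma 7 gives the lower bound. For a face $F$ of size $\omega$, every consistent system satisfies

$$H_F\le H_N\le H_F+(n-\omega)\log q .$$

The two systems compared have the same $H_F$, which gives the upper bound. ∎

The connectivity assumption holds automatically for every noncomplete triangle-free prime graph. In the setting of (ii), knowing all proper subsystems up to isomorphism is, in the worst case, asymptotically no better than knowing the entropy of one largest face.

The second conjecture follows from the same examples.

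**Corollary.** *If $N$ is prime and $\kappa$ is $\mathcal A$-admissible, then $\kappa(N)=1$.*

**Proof.** Integrate the logarithm of the product formula for $\kappa$ with respect to $\pi_N(\mathbf Q)$. By (1) this gives $H_N=\sum_J\kappa(J)H_J$. Theorem 3(i) provides two systems with equal $H_J$ for all $J\ne N$ and different $H_N$. ∎

## 6. COMMENTS

**6.1. Discussion of references.** For the cliques of a graph, Theorem 2(i) is the theorem of Matúš (1994), whose index of a clique $K$ is $c_N(K)-1$. It rests on the decomposition theory of Leimer (1993). Decompositions of general families and their use in computing extensions were developed by Malvestuto (1989, 2010), Malvestuto and Moscarini (2000), and Badsberg and Malvestuto (2001). We therefore claim no novelty for Theorem 2(i), or for the half of Theorem 1 that follows from gluing. Asmussen and Edwards (1983) characterized when a marginal of the fitted measure always equals the fit of the marginal model.

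These works say when a decomposition or a collapse is available. The realization statements in Theorems 1 and 2(ii), and the lower bounds in Theorem 3, are to our knowledge new.

Several ideas are borrowed.

- The equations $s_F(y)=c_F$ are a form of the parity systems of Tseitin (1968). Atserias and Kolaitis (2020) used such systems to obtain projective inconsistent families over cyclic hypergraphs, generalizing Vorob'ev (1962). What we add is Fact C, which leaves all proper subproblems of a prime set unaffected, and the use of kernels depending on the original states.
- The translation in Lemma 3(c) is the twisting device of Cai, Fürer and Immerman (1992).
- Certifying many linear equations by one small sum of squares goes back to Behrend (1946). See also Ruzsa and Szemerédi (1978) and Chandra, Furst and Lipton (1983).
- The function $g$ in Lemma 6 is the usual signed solution of the marginal problem.

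**6.2. Example.** Let $\mathcal A$ consist of the edges of the complete bipartite graph with parts $\{\mathsf a,\mathsf b\}$ and $\{\mathsf c,\mathsf d,\mathsf e\}$. The essential sets are $\mathsf{abcd}$, $\mathsf{abce}$, $\mathsf{abde}$ and $N$.

Take binary variables with uniform edge marginals. On each essential set, every probability of the event $x_{\mathsf a}=x_{\mathsf b}$ strictly between $0$ and $1$ is attained by a positive extension. By Theorem 2(ii), there is a refinement whose maximum-entropy extensions give this event probability $0.99$ on each of the three four-cycles and $0.01$ on $N$.

By Theorem 3(ii), two systems with $q$ states that are isomorphic on all proper subsets can have maximal entropies $(5-o(1))\log q$ and $(2+o(1))\log q$.

**6.3. Restrictions.** Refinement cannot be dropped from Theorem 2(ii), since the measures on the faces determine all maximum-entropy extensions. We have not tried to minimize the sizes of the refined spaces. The exact constant in Theorem 3 is obtained only under the assumptions of part (ii). For an arbitrary essential $N$, with $\mathcal B$ the family of proper subsets, our bounds on $d_{\mathcal B}(q)/\log q$ are $\max(|W|-r)-o(1)$ from below, the maximum taken over all $r$-blocks $W$, and $n-\omega$ from above.

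## 7. APPENDIX

**Proof of Fact A.** If $L\subset M$ lies in neither set, then $(L\cap J_1,L\cap J_2)$ splits $L$. ∎

**Proof of Fact B.** Let $M$ be prime and let $J$ be a face properly contained in $M$. Then $G_{M-J}$ is connected. Let $K$ be the set of vertices of $J$ with a neighbour in $M-J$. If $K\ne J$, then $(J,(M-J)\cup K)$ splits $M$. Thus $c_M(J)=1$, and $\kappa_M=\delta_M$ follows.

Let $(J_1,J_2)$ split $M$ and put $K=J_1\cap J_2$. No edge joins $J_1-K$ to $J_2-K$. By Fact A, an essential subset of $M$ lies in exactly one of $J_1,J_2$, and all its prime supersets in $M$ lie in the same one. This proves the recursion at sets that are not faces. For a face $J\subset M$ there are three cases.

If $J=K$, then $c_M(J)=c_{J_1}(J)+c_{J_2}(J)$.

If $J$ is a proper subset of $K$, the clique $K-J$ lies in a full component of each of the three graphs involved. The other components of $G_{M-J}$ are exactly the other components of $G_{J_1-J}$ and $G_{J_2-J}$. Hence $c_M(J)=c_{J_1}(J)+c_{J_2}(J)-1$.

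In the remaining case we may assume $J\subset J_1$ and $J\not\subset K$. A component of $G_{M-J}$ inside $J_2-K$ is not full. Since $K$ is a clique, the other components $D$ correspond bijectively to the components $D\cap J_1$ of $G_{J_1-J}$. If $j\in J$ has a neighbour in $D-J_1$, then $j\in K$ and $D$ meets $K$, so $j$ also has a neighbour in $D\cap J_1$. Hence $c_M(J)=c_{J_1}(J)$.

Each case gives the recursion. By induction and Fact A it implies $\sum_{J\supset L}\kappa_M(J)=1$ for every prime $L\subset M$. As $\kappa_M$ vanishes outside the prime subsets of $M$, the last assertion follows. ∎

**Proof of Fact C.** If $\mathcal F_i=\{F\}$, then $(F,L-\{i\})$ splits $L$. So $|\mathcal F_i|\ge2$ for all $i\in L$. Given distinct $F,F'\in\mathcal F$, an element of $F-F'$ lies in a third member, whence $m\ge3$.

Let $\chi$ be nonconstant with $\sigma(\chi)$ a face, and let $\mathcal S$ be a nonempty level set of $\chi$. The unions of $\mathcal S$ and of $\mathcal F-\mathcal S$ intersect inside $\sigma(\chi)$. They do not split $L$, so one of them equals $L$ and the other is a face. Thus $\mathcal S$ or $\mathcal F-\mathcal S$ is a singleton $\{F\}$.

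In both cases $\{F\}$ is a level set. Since $|\mathcal F_i|\ge2$, we get $F\subset\sigma(\chi)$, and $F=\sigma(\chi)$ by maximality. So $F$ does not depend on $\mathcal S$, and the level sets are $\{F\}$ and $\mathcal F-\{F\}$. ∎

## REFERENCES

Asmussen S. and Edwards D. (1983) Collapsibility and response variables in contingency tables, *Biometrika* **70**, 567-578.

Atserias A. and Kolaitis P.G. (2020) Consistency, acyclicity, and positive semirings, arXiv:2009.09488.

Badsberg J.H. and Malvestuto F.M. (2001) An implementation of the iterative proportional fitting procedure by propagation trees, *Comp. Statistics & Data Analysis* **37**, 297-322.

Behrend F.A. (1946) On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32**, 331-332.

Cai J.-Y., Fürer M. and Immerman N. (1992) An optimal lower bound on the number of variables for graph identification, *Combinatorica* **12**, 389-410.

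Chandra A.K., Furst M.L. and Lipton R.J. (1983) Multi-party protocols, *Proc. 15th ACM Symposium on Theory of Computing*, 94-99.

Csiszár I. (1975) I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* **3**, 146-158.

Leimer H.-G. (1993) Optimal decomposition by clique separators, *Discrete Math.* **113**, 99-123.

Lovász L., Saks M. and Schrijver A. (1989) Orthogonal representations and connectivity of graphs, *Linear Algebra Appl.* **114/115**, 439-454. Correction: **313** (2000), 101-105.

Malvestuto F.M. (1989) Computing the maximum-entropy extension of given discrete probability distributions, *Comp. Statistics & Data Analysis* **8**, 299-311.

Malvestuto F.M. (2010) Tree and local computations in a cross-entropy minimization problem with marginal constraints, *Kybernetika* **46**, 621-654.

Malvestuto F.M. and Moscarini M. (2000) Decomposition of a hypergraph by partial-edge separators, *Theoret. Comput. Sci.* **237**, 57-79.

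Matúš F. (1994) On the maximum-entropy extensions of probability measures over undirected graphs, *Proc. Third Workshop on Uncertainty Processing in Expert Systems*, Prague, 181-198.

Ruzsa I.Z. and Szemerédi E. (1978) Triple systems with no six points carrying three triangles, *Colloq. Math. Soc. J. Bolyai* **18**, 939-945.

Tseitin G.S. (1968) On the complexity of derivation in propositional calculus, *Zap. Nauchn. Sem. LOMI* **8**, 234-259 (in Russian).

Vorob'ev N.N. (1962) Consistent families of measures and their extensions, *Theory Prob. Applications* **7**, 147-163.
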